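# Stochastic bandits with groups of identically distributed arms: for bounded rewards, approximating the regret constant below a factor 2 is ETH-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Pesquerel, Saber and Maillard studied bandits whose arms form unknown classes of size at least $q$. Their strategy `IMED-EC` replaces the combinatorial program in the regret lower bound by a relaxation that loses at most a factor 2. We ask whether an efficient method can approximate this program better, and show that in two settings it cannot.

In the first setting, classes share a mean and rewards come from a piecewise linear one-parameter family given in the input. The relaxation is then within $2-1/q$ of the program, while a factor $2-q^{\alpha-1}$ is NP-hard for every fixed $\alpha\in(0,1)$. In the second, classes share a distribution, which is arbitrary on $[0,1]$. The relaxation is again within $2-1/q$, and under the Exponential Time Hypothesis (ETH) no polynomial-time algorithm achieves a constant factor below 2.

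In both results, $q$ and the support size grow with the input. They concern the computation of the regret constant and of exploration allocations, and do not cover one-dimensional exponential families.

## 1 Introduction

In a structured bandit problem, the amount of exploration that a learner cannot avoid is the value of an optimization problem. Many strategies solve this problem and follow its solution. When that is too expensive they solve a relaxation, and one would like to know how much a tractable relaxation must lose.

A configuration $\nu=(\nu_a)_{a\in\mathcal A}$ assigns to each of finitely many arms a law from a known family $\mathcal F$. Throughout, the laws in $\mathcal F$ live on $(-\infty,1]$ and have finite means. We write $\mu_a$ for the means, $\mu_*$ for their maximum and $\Delta_a=\mu_*-\mu_a$. If arm $a$ is pulled $N_a(T)$ times in $T$ rounds, the regret is $\mathcal R(\nu,T)=\sum_a\Delta_a\mathbb E N_a(T)$.

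**Groups of similar arms** Pesquerel, Saber and Maillard [2021] introduced the set $\mathcal B_q$ of configurations in which each arm shares its *mean* with at least $q-1$ others. We write $\mathcal B_q^=$ for those in which each arm shares its *law* with at least $q-1$ others. The two sets coincide when the mean determines the law in $\mathcal F$, as it does in the exponential families of their main results. In their motivating example, $\mathcal B_q^=$ describes redundant attributes that have no effect on the reward.

**Regret lower bounds** Fix a structure $\mathcal B$ and $\nu\in\mathcal B$.

**Definition 1** (Regret constant). *A configuration $\nu'\in\mathcal B$ is confusing if $\nu'_a=\nu_a$ for all optimal arms of $\nu$ and some arm has mean above $\mu_*$ in $\nu'$. An allocation $\eta\ge0$ on the suboptimal arms is feasible if*
$$\sum_a\eta_a\,\mathrm{KL}(\nu_a\|\nu'_a)\ge1\quad\text{for every confusing }\nu'.$$
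*Its cost is $\sum_a\eta_a\Delta_a$. The regret constant $\mathfrak C(\nu)$ is the infimum of the costs of feasible allocations.*

Every uniformly efficient strategy has $\liminf\mathcal R(\nu,T)/\log T\ge\mathfrak C(\nu)$ [Graves and Lai, 1997]. Unless stated otherwise, we take $\mathcal B=\mathcal B_q^=$.

**Existing results** Generic strategies such as `OSSB` [Combes et al., 2017] and those of Degenne et al. [2020] solve this program or optimize over confusing instances. Cuvelier et al. [2021] solve it in polynomial time for several combinatorial semi-bandits.

For $\mathcal B_q$, Pesquerel et al. avoid the program. Their regret bound for `IMED-EC` has leading constant
$$\mathfrak U(\nu)=\frac1q\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathcal K_a},\qquad \mathcal K_a=\inf\{\mathrm{KL}(\nu_a\|Q):Q\in\mathcal F\text{ has mean}>\mu_*\},$$
with $1/\infty=0$. They prove this bound, and $\mathfrak U\le2\mathfrak C$, for one-dimensional exponential families. Their appendix extends the regret analysis to semi-bounded rewards. They describe the program as combinatorial, but prove no hardness result.

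The closest hardness result we know is due to Boone and Maillard [2025], who show that the analogous bound for communicating Markov decision processes is $\Sigma_2^{\mathrm P}$-hard in general. Work on bandits with many optimal arms [de Heide et al., 2021; Ji et al., 2026] studies regret rates rather than this program.

**Goal** We want to know whether the factor 2 is a weakness of one relaxation or a limit on all efficient ones.

**Outline and contributions** Section 2 shows that $\mathfrak U\le(2-1/q)\mathfrak C$ on $\mathcal B_q^=$ for every family. Section 3 states two matching computational lower bounds. Theorem 1 gives NP-hardness on $\mathcal B_q$ for one-parameter families that are part of the input. Theorem 2 gives hardness under ETH on $\mathcal B_q^=$ for the standard bounded and semi-bounded families. Section 4 presents the instances behind both theorems. Complete proofs are in the appendices.

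## 2 The regret constant and its relaxation

The factor 2 of Pesquerel et al. does not need an exponential family. Their choice of confusing instances gives the following statement.

**Proposition 1.** *For every $\mathcal F$ and every $\nu\in\mathcal B_q^=$,*
$$\mathfrak C(\nu)\le\mathfrak U(\nu)\le(2-1/q)\,\mathfrak C(\nu).$$

For bounded rewards, equality of laws cannot be weakened to equality of means. Take $\mathcal B=\mathcal B_2$, let $\mathcal F$ be all laws on $[0,1]$, and consider the four arms
$$\mathrm{Ber}(\tfrac12),\quad\mathrm{Ber}(\tfrac12),\quad\mathrm{Ber}(\tfrac12-\Delta),\quad\delta_{1/2-\Delta}.$$
Every confusing instance raises both suboptimal arms above $1/2$, so it suffices to explore the last one. This gives $\mathfrak C\le\Delta/\log(1+2\Delta)\le1$, whereas $\mathfrak U\ge1/(8\Delta)$. Thus $\mathcal B_q^=$ is the structure on which the factor 2 extends to bounded rewards.

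## 3 Hardness of improving on the factor 2

An input lists $q$ and all the arms. Each law has finite support, with rational points and probabilities. A *$\phi$-approximation* is a number in $[\mathfrak C(\nu),\phi\,\mathfrak C(\nu)]$.

**Definition 2** (Polygonal family). *A family $\mathcal F=\{F_\mu:\mu\in[0,1]\}$ of laws on a finite subset of $[0,1]$ is polygonal if $F_\mu$ has mean $\mu$ and $\mu\mapsto F_\mu$ is continuous and piecewise linear. It is encoded by its breakpoints.*

For such a family $\mathcal B_q=\mathcal B_q^=$, and $\mu\mapsto\mathrm{KL}(P\|F_\mu)$ is continuous with values in $[0,\infty]$.

**Theorem 1** (One-parameter families). *Fix $\alpha\in(0,1)$. Given $q$, a polygonal family and $\nu\in\mathcal B_q$, it is NP-hard to compute a $(2-q^{\alpha-1})$-approximation of $\mathfrak C(\nu)$.*

Here the reduction chooses the family. The main result removes that freedom.

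**Assumption 1:** $\mathcal F$ contains every finitely supported law on $[0,1]$ with mean below 1.

This covers the family of all laws on $[0,1]$ and the semi-bounded family of Honda and Takemura [2015].

**Theorem 2** (Bounded and semi-bounded rewards). *Fix a family satisfying Assumption 1, and fix $\varepsilon,\alpha\in(0,1)$. Under ETH, no deterministic algorithm computes a $(2-\varepsilon)$-approximation of $\mathfrak C(\nu)$ on all inputs $I=(q,\nu)$ with $\nu\in\mathcal B_q^=$ in time $\exp\big(O((\log|I|)^{2-\alpha})\big)$. In particular, no polynomial-time algorithm does.*

The cost of an allocation is easy to compute, so we also obtain the following.

**Corollary 1.** *Theorems 1 and 2 also hold for the task of finding a feasible allocation whose cost is within the stated factor of $\mathfrak C(\nu)$.*

**Discussion** For bounded and semi-bounded rewards, $\mathcal K_a$ is the value of a one-dimensional concave maximization [Honda and Takemura, 2015]. For a polygonal family, it is found by convex minimization on each segment. Hence $\mathfrak U$ gives a polynomial-time 2-approximation in these settings, and under the stated hypotheses 2 is the best possible constant.

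The theorems apply to every efficient method of computing an allocation. They are not regret lower bounds, since a strategy could spread a very long computation over an even longer horizon.

## 4 Instances with two possible values

Both reductions use one class that accounts for almost all of $\mathfrak U$ and has slightly fewer than $2q$ arms. A confusing instance can raise this whole class. It can also raise only $q$ of its arms, at about half the divergence, but then it must complete the remainder with arms from other classes. We make it hard to decide whether this completion is affordable.

**Definition 3** (Frame). *Let $k,m,q,H$ be positive integers with $k\le\min(m,q)$ and $\Delta:=4H/q\le1/20$. Let $P_1,\dots,P_m\in\mathcal F$ be laws on $[0,1/4]$ at pairwise total variation distance at least $\beta\in(0,1]$. Suppose that $\mathcal F$ contains $\mathrm{Ber}(p)$ for $1/2-\Delta\le p\le3/4$. The frame is the configuration with:*

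- *$q$ optimal arms of law $\mathrm{Ber}(1/2)$;*
- *a main class of $2q-k$ arms of law $P_0=\mathrm{Ber}(1/2-\Delta)$;*
- *for each $c\in[m]$, an auxiliary class of law $P_c$, with $q+1$ arms if $c\le k$ and $q$ arms otherwise.*

A frame has exactly $(m+2)q$ suboptimal arms. Put $\kappa=\mathrm{KL}(P_0\|\mathrm{Ber}(1/2))$, so that $2\Delta^2\le\kappa\le4\Delta^2$.

A *repair* consists of laws $Q_0,\dots,Q_m\in\mathcal F$ with $\mathrm{KL}(P_0\|Q_0)\le2q^{-3}$, together with an assignment of the auxiliary arms. It assigns $k$ of them to $Q_0$ and $q$ to each of $Q_1,\dots,Q_m$. The *load* of an auxiliary class is the sum of the divergences from its arms to their assigned laws.

**Lemma 1** (Large value). *If a random repair, taking finitely many values, gives every auxiliary class an expected load at most $H$, then*
$$\mathfrak C(\nu)\ge\frac{2q-k}{q+1}\cdot\frac\Delta\kappa.$$

Now fix a budget $0<B\le q\beta^2/32$. Call a confusing instance *cheap* if its total divergence is below $(2q-k)\kappa$ on the main arms and below $B$ on the auxiliary arms.

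**Lemma 2** (Small value and rigidity).

*(i) If no confusing instance is cheap, then $\mathfrak C(\nu)\le(1+16Hm/B)\,\Delta/\kappa$.*

*(ii) In a cheap instance, the suboptimal arms carry exactly $m+2$ distinct laws $Q_+,Q_0,Q_1,\dots,Q_m$, each on exactly $q$ arms. The law $Q_+$ has mean above $1/2$, and $Q_0(\{1\})>1/3$. Moreover $\sum_{c\ge1}\mathrm{KL}(P_c\|Q_c)<B/q$, and $\mathrm{TV}(P_c,Q_c)<\beta/8$ for every $c\ge1$.*

**Intuition** For Theorem 1, each clause has one surplus arm that must enter the class of a variable. The family lets that class accept the clauses satisfied by one truth value, but not those of both.

Under Assumption 1, two obstacles appear. First, all mixtures are allowed, so a law can prepare for $L$ possibilities at a cost of only $\log L$. The reduction must therefore remain sound against long lists of answers. Second, an allocation can concentrate on the classes that a solution uses. The satisfiable case therefore needs a random solution that uses all options equally often. Feige and Kilian [1998] met this second obstacle for the chromatic number, and we follow their idea of overcoming it with zero knowledge.

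The next proposition deals with both obstacles. Gap formulas are defined in Appendix A. For a formula with $n$ clauses, put $\lambda=\lceil\log n\rceil$ and $L=e^{\lambda^2}$.

**Proposition 2** (Set system). *There is a constant $\gamma\in(0,1)$ with the following property. From a gap formula with $n$ clauses, $n$ large, one can construct in time $2^{\sqrt n\,\mathrm{polylog}\,n}$ sets $o_{g,s}$, indexed by $g\in G$ and $s\in[S]$. They all have the same size $t=\mathrm{polylog}\,n$, we have $|G|\ge L^2$, and:*

*(a) $|o_{g,s}\cap o_{g',s'}|\le\gamma t$ whenever $g\ne g'$.*

*(b) If the formula is satisfiable, there is a random vector $(s_g)_{g\in G}$, with each $s_g$ uniform on $[S]$, such that always $|\bigcup_g o_{g,s_g}|\le n$.*

*(c) If the formula is far from satisfiable, every set $\Lambda$ with $|\Lambda|\le L$ satisfies*
$$\frac1{|G|}\sum_{g\in G}\min_s|o_{g,s}\setminus\Lambda|\ge2\gamma t.$$

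## 5 Conclusion

When the arms of a class share a law, the relaxation behind `IMED-EC` is within a factor 2 of the regret constant. No polynomial-time method guarantees a smaller constant for polygonal families unless P = NP, or for bounded rewards unless ETH fails. Our instances have growing $q$ and growing support, and we make no claim when either is fixed.

## A Notations and assumptions

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $Q(x)$ means $Q(\{x\})$. Besides Pinsker's inequality, we use three elementary bounds. For a finitely supported $P$ and any event $E$,
$$\mathrm{KL}(P\|Q)\le\sum_xP(x)\log\frac1{Q(x)},\tag{1}$$
$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2,\tag{2}$$
$$\mathrm{KL}(P\|Q)\ge1-Q(\operatorname{supp}P).\tag{3}$$
The first drops the entropy of $P$. The other two follow from data processing.

ETH states that deterministic algorithms for 3SAT need time exponential in the number of variables. We use one standard consequence. It combines sparsification [Impagliazzo et al., 2001], quasi-linear PCPs [Dinur, 2007] and degree reduction [Papadimitriou and Yannakakis, 1991].

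**Fact.** *There are constants $D$ and $\gamma_0>0$ for which the following holds. Call a CNF formula with $n$ clauses a gap formula if:*

- *each clause has three distinct variables, and each variable occurs in at most $D$ clauses;*
- *it is either satisfiable or far from satisfiable, meaning that every assignment falsifies at least $\gamma_0n$ clauses.*

*Under ETH, there is no $\alpha>0$ for which the two cases can be distinguished in deterministic time $2^{O(n^{1-\alpha})}$.*

## B Proofs of the bounds on the regret constant

*Proof of Proposition 1.* A confusing instance gives a law of mean above $\mu_*$ to at least $q$ arms, all suboptimal in $\nu$. So $\eta_a=\varepsilon+1/(q\mathcal K_a)$ is feasible for every $\varepsilon>0$, and $\mathfrak C\le\mathfrak U$.

Conversely, let $\eta$ be feasible, and let $c$ be a suboptimal class whose arms have $\mathcal K_a=\mathcal K<\infty$.

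- If $|c|\ge2q$, any $q$ arms of $c$ can be given a common law of mean above $\mu_*$. Their weights therefore sum to at least $1/\mathcal K$. Averaging over subsets gives $\sum_{a\in c}\eta_a\ge|c|/(q\mathcal K)$.
- If $|c|\le2q-1$, raising the whole class gives $\sum_{a\in c}\eta_a\ge1/\mathcal K$.

In both cases the sum is at least $|c|/((2q-1)\mathcal K)$. Multiply by the gap and sum over classes. $\square$

*Proof of Lemma 1.* Draw the repair. Give $q$ main arms the law $\mathrm{Ber}(p)$, with $1/2<p\le3/4$, and give the other $q-k$ the law $Q_0$. Then permute the arms uniformly within each original class. The result is always a confusing instance.

Put $\tau=(q+1)\kappa/((2q-k)\Delta)$. Then $\tau\ge\kappa/(2\Delta)\ge\Delta$.

Since $\kappa\ge32/q^2$, the main arms sent to $Q_0$ have total divergence at most $\kappa$. In the limit $p\downarrow1/2$, the expected divergence of each main arm is thus at most $(q+1)\kappa/(2q-k)=\tau\Delta$. An auxiliary arm has $\Delta_a\ge1/4$, and its expected divergence is at most $H/q=\Delta/4\le\tau\Delta_a$.

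Taking expectations in the feasibility constraint gives $1\le\tau\sum_a\eta_a\Delta_a$ for every feasible $\eta$. $\square$

*Proof of Lemma 2.* (i) Give each main arm the weight $1/((2q-k)\kappa)$ and each auxiliary arm the weight $1/B$. This allocation is feasible by hypothesis. There are at most $2mq$ auxiliary arms, each with gap at most $1/2$, so the cost is at most $\Delta/\kappa+mq/B$. Conclude with $\kappa/\Delta\le4\Delta=16H/q$.

(ii) For $c\ge0$, let $Q_c$ be the new law of an arm of class $c$ with the smallest divergence. Cheapness gives $\mathrm{KL}(P_0\|Q_0)<\kappa$ and $\sum_{c\ge1}\mathrm{KL}(P_c\|Q_c)<B/q$.

For $c\ge1$, Pinsker's inequality gives $\mathrm{TV}(P_c,Q_c)<\beta/8$. So $Q_1,\dots,Q_m$ are distinct. Each puts mass below $1/8$ on $(1/4,1]$ and therefore has mean below $3/8$.

Pinsker's inequality also gives $Q_0(1)\ge1/2-3\Delta>1/3$, so $Q_0$ differs from all of them. Its mean is below $1/2$. Otherwise the channel $x\mapsto\mathrm{Ber}(\max(x,0))$, which fixes $P_0$, would give $\mathrm{KL}(P_0\|Q_0)\ge\kappa$.

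Finally, some arm carries a law $Q_+$ of mean above $1/2$. These $m+2$ laws are distinct, and none is the law of the optimal arms. Each is therefore carried by at least $q$ of the $(m+2)q$ suboptimal arms, which forces equality. $\square$

## C Proof of Theorem 1

Take a 3CNF formula with $k$ clauses and $m-k$ variables, with $m$ large. Set
$$q=m^{\lceil3/\alpha\rceil},\quad H=\lceil5k\log q\rceil,\quad\beta=1,\quad B=q/32,\quad\theta=q^{-4}.$$

**The instance** Assign the points $i/(4m)$, $i\in[m]$, first to the clauses and then to the variables. Call them $x_C$ and $y_v$, so that $x_C<y_v\le1/4$. The auxiliary laws are the point masses at these points. The clause classes are the ones with $q+1$ arms.

For a variable $v$ and $b\in\{0,1\}$, define a law $P_v^b$. It puts mass $\theta$ on each $x_C$ such that $v=b$ satisfies $C$, mass $k\theta$ on the point $b$, and the remaining mass on $y_v$. Its mean is within $k\theta$ of $y_v$, and lies below $y_v$ for $b=0$ and above $y_v$ for $b=1$. Also define
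$$P_0'=(1-q^{-3})P_0+q^{-3}\,\mathrm{Unif}\{y_v\}_v.$$

Call $\delta_{x_C}$, $\delta_{y_v}$, $P_v^b$ and $P_0'$ the *special* laws. The intervals of radius $q^{-6}$ around their means are disjoint and lie in $(0,1/2-\Delta)$. All but the interval of $P_0'$ lie below $1/3$.

Outside these intervals, let $F_\mu=\mathrm{Ber}(\mu)$. For a special law $P$ of mean $\mu_P$, let
$$F_{\mu_P\pm uq^{-6}}=(1-u)P+u\,\mathrm{Ber}(\mu_P\pm q^{-6}),\qquad u\in[0,1].$$
This family is polygonal. Each of its laws is a mixture of a Bernoulli law and at most one special law. The family and the frame have polynomial size.

**Satisfiable formulas** Let $(b_v)$ be a satisfying assignment. Take $Q_C=\delta_{x_C}$, $Q_v=P_v^{b_v}$ and $Q_0=P_0'$. Each clause class sends one arm to $Q_v$, for a variable $v$ that satisfies it. Each variable class sends to $Q_0$ as many arms as it receives. Every other auxiliary arm takes the law $Q_c$ of its own class. This is a repair.

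A clause class has load $4\log q$. A variable class has load at most $4k\log q-q\log(1-2k\theta)\le H$. So Lemma 1 applies.

**Unsatisfiable formulas** Suppose that a cheap instance exists, and apply Lemma 2(ii). Since $Q_v(y_v)>7/8$, the special component of $Q_v$ is $\delta_{y_v}$, $P_v^0$ or $P_v^1$. Set $b_v=1$ in the last case and $b_v=0$ otherwise. Let $C$ be a clause falsified by this assignment.

No $Q_v$ charges $x_C$. For $C'\ne C$, the special component of $Q_{C'}$ is $\delta_{x_{C'}}$, so it does not charge $x_C$ either. Neither do $Q_0$ and $Q_+$, whose means exceed $1/3$.

The $q+1$ arms of class $C$ have finite divergence, so they all carry $Q_C$. But exactly $q$ arms carry $Q_C$. This contradiction shows that Lemma 2(i) applies.

**The gap** The ratio of the bounds in the two cases is
$$\frac{(2q-k)/(q+1)}{1+512Hm/q}=2-O\Big(\frac{m^2\log q}q\Big)=2-o(q^{\alpha-1}).$$
The number $\Delta/\kappa$ can be computed to polynomially many bits. A $(2-q^{\alpha-1})$-approximation therefore decides satisfiability. $\square$

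## D Proof of Theorem 2

Apply Proposition 2 to a gap formula with $n$ clauses, $n$ large. Set
$$k=|G|S,\quad m=3k,\quad q=kn^3,\quad\beta=1/n,\quad H=6\lambda,\quad B=\gamma\lambda^2k/4.$$
Then $B\le q\beta^2/32$ and $\beta\log q=o(1)$.

**The instance** Choose distinct, equally spaced points of $(0,1/4]$: one for each element of $\bigcup o_{g,s}$, one point $z_g$ for each $g\in G$, and one private point $p_c$ for each auxiliary class $c$. We identify elements with their points. There are $k$ auxiliary classes of each of three kinds.

| Class $c$ | Arms | Law $P_c$ |
|---|---|---|
| source $(g,s)$ | $q+1$ | $(1-\beta)\delta_{z_g}+\beta\delta_{p_c}$ |
| option $(g,s)$ | $q$ | $(1-2\beta)\mathrm{Unif}(o_{g,s})+\beta\delta_{z_g}+\beta\delta_{p_c}$ |
| hub $j\in[k]$ | $q$ | $(1-\beta)\delta_0+\beta\delta_{p_c}$ |

The private points give pairwise total variation distance at least $\beta$, so this is a frame. Call the $2S$ source and option classes with first index $g$ the *bundle* $g$.

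**Satisfiable formulas** Draw $(s_g)$ as in Proposition 2(b), and let $X=\bigcup_go_{g,s_g}$. Draw a hub $J$ uniformly at random.

Let $\pi$ be uniform on the points $z_g$ and $p_c$, of which there are at most $q$. For a law $P$, write $\widetilde P=(1-q^{-3})P+q^{-3}\pi$. Take $Q_c=\widetilde P_c$ for all $c\ne J$, including $c=0$. Take $Q_J=\widetilde P$ with
$$P=(1-n^{-3})P_J+n^{-3}\,\mathrm{Unif}(X).$$

The arms move in three steps:

1. Every source of bundle $g$ sends one arm to option $(g,s_g)$.
2. That option sends $S$ of its own arms to hub $J$.
3. Hub $J$ sends $k$ of its own arms to $Q_0$.

Every other auxiliary arm takes the law $Q_c$ of its own class. This is a repair.

Each $Q_c$ gives mass at least $q^{-4}$ to every $z_g$ and every private point. By (1) and $|X|\le n$, an arm moved in step 1, 2 or 3 has divergence at most, respectively,
$$\log(2n)+4\beta\log q,\qquad\log(2n^4)+8\beta\log q,\qquad\log4+4\beta\log q.$$
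Each of these is at most $5\lambda$.

Every auxiliary class moves exactly one arm in expectation. A source always moves one, an option moves $S$ with probability $1/S$, and a hub moves $k$ with probability $1/k$. The arms that stay add at most $q(2q^{-3}+2n^{-3}/k)\le3$ to the expected load. All expected loads are thus at most $H$, and Lemma 1 gives
$$\mathfrak C(\nu)\ge(2-o(1))\,\Delta/\kappa.\tag{4}$$

**Formulas far from satisfiable** Suppose that a cheap instance exists, with laws as in Lemma 2(ii). For each chosen point $x$, define
$$\rho(x)=Q_+(x)+Q_0(x)+\sum_{c\ge1:\ P_c(x)=0}Q_c(x).$$
By (3), $\sum_x\rho(x)\le2+B/q\le3$. Hence $\Lambda=\{x:\rho(x)\ge3/L\}$ has at most $L$ points. Put $d_g=\min_s|o_{g,s}\setminus\Lambda|/t$. By Proposition 2(c), the average of $d_g$ is at least $2\gamma$.

Bundle $g$ has $2Sq+S$ arms, while the laws $Q_c$ of its classes are carried by exactly $2Sq$ arms. So at least $S$ of its arms carry some other law. Let $a$ be one of them and let $Q$ be its new law. Assume $z_g\notin\Lambda$, and define a set $E$ as follows.

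- If $a$ is in a source class, let $E=\{z_g\}$.
- If $a$ is in option $(g,s)$, start from $o_{g,s}\setminus\Lambda$. If $Q=Q_c$ for some $c\ge1$, also remove $\operatorname{supp}P_c$. Since $c$ is outside bundle $g$, this removes at most $\gamma t$ points, by Proposition 2(a).

In both cases $\nu_a(E)\ge(d_g-\gamma)/2$. Also $Q(x)\le\rho(x)<3/L$ for every $x\in E$, so $Q(E)\le3t/L$. By (2),
$$\mathrm{KL}(\nu_a\|Q)\ge\frac{d_g-\gamma}2\log\frac L{3t}-\log2.$$

At most $L\le|G|/L$ bundles have $z_g\in\Lambda$. Summing over $S$ such arms in each other bundle, the total auxiliary divergence is at least
$$k\Big(\frac{\gamma-1/L}2\log\frac L{3t}-\log2\Big)=\Big(\frac\gamma2-o(1)\Big)\lambda^2k>B.$$
This contradicts cheapness. Since $Hm/B=O(1/\lambda)$, Lemma 2(i) gives
$$\mathfrak C(\nu)\le(1+o(1))\,\Delta/\kappa.\tag{5}$$

**The gap** By (4) and (5), a $(2-\varepsilon)$-approximation distinguishes the two cases for large $n$. The input length and the construction time are $2^{\sqrt n\,\mathrm{polylog}\,n}$. An algorithm as in the theorem would thus distinguish the cases in time $2^{n^{1-\alpha/2}\mathrm{polylog}\,n}$, contradicting the Fact. $\square$

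## E Proof of Proposition 2

We first mask the formula so that local views of a solution can be listed without knowing one. We then group the masked data into about $\sqrt n$ blocks, and let the sets $o_{g,s}$ be the possible views of a few blocks.

The ingredients come from earlier work. Locally simulatable proofs go back to Dwork et al. [1992], and our shift-and-refresh gadget follows the table masking of Coron [2014]. The blocks follow Aaronson et al. [2014] and Babichenko et al. [2016]. The best-response argument in the last step is a version of the subsampling of free games in Aaronson et al. [2014]. We prove everything that we use.

**Masking** A *table* is a map $\mathbb F_2^3\to\mathbb F_2$. Let $f_C$ be the truth table of clause $C$. For each variable $v$, clause $C$, *level* $j\in[3]$ and *track* $l\in[3]$, create the following registers:

- a share $\sigma_{v,j}\in\mathbb F_2$;
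- a mask $R_{C,j}$, which holds three tables with sum zero;
- a cell $M_{C,j,l}=(F,\sigma,R)$, where $F$ and $R$ are tables, $\sigma\in\mathbb F_2^3$, and $F=f_C$ if $j=1$;
- a result $O_C$, which holds three bits with sum 1.

The *output* of a cell is the table $y\mapsto F(y+\sigma)+R(y)$. Each clause has 45 constraints, each on a different pair of registers:

- each coordinate of the field $\sigma$ of $M_{C,j,l}$ equals the level-$j$ share of the corresponding variable of $C$;
- the field $R$ of $M_{C,j,l}$ is the $l$-th table of $R_{C,j}$;
- for $j<3$, the output of $M_{C,j,l}$ is the field $F$ of $M_{C,j+1,l}$;
- the output of $M_{C,3,l}$, evaluated at 0, is the $l$-th bit of $O_C$.

The constraint graph has bounded degree. It is also bipartite: put the cells of levels 1 and 3 and the shares and masks of level 2 on the left, and all other registers on the right.

Suppose that the constraints of $C$ hold. The three input tables at level 1 sum to $f_C$, and each level shifts this sum by its shares. The constraints on $O_C$ then say that the assignment $v\mapsto\sum_j\sigma_{v,j}$ satisfies $C$. So, for a formula far from satisfiable, every assignment of the registers violates at least $\gamma_0n$ constraints.

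For a satisfiable formula, fix a satisfying assignment. The *honest distribution* draws the shares uniformly subject to summing to this assignment, draws the masks independently and uniformly, and computes the other registers. It satisfies every constraint.

**Simulating views** The *vicinity* of $v$ consists of its shares and the registers of all clauses containing $v$. Call a set $W$ of registers *sparse* if it contains at most two registers of each vicinity.

**Lemma 3** (Simulation). *For every formula and every sparse $W$, there is an efficiently computable map $\Phi_W$ from strings of $35|W|$ bits to assignments of $W$ with two properties. Every value of $\Phi_W$ satisfies all constraints inside $W$. If the formula is satisfiable, the image of a uniform string has the honest distribution restricted to $W$.*

*Proof.* For each $v$, choose a level $j(v)$ at which $W$ has no register of the vicinity of $v$. For each $C$, choose a track $l(C)$ on which $W$ has no cell of $C$. Both exist by sparsity.

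Let $Y_{C,j,l}$ be the output of $M_{C,j,l}$, and put $Y_{C,0,l}=f_C$. Consider the data
$$\sigma_{v,j}\quad(j\ne j(v)),\qquad Y_{C,j,l}\quad(j\in[3],\ l\ne l(C)).$$
Under the honest distribution these are independent uniform bits. Indeed, any two shares of a variable are uniform, and any two tables of a mask act as independent one-time pads.

These data determine the registers of $W$ by formulas that do not involve the satisfying assignment. A share in $W$ is part of the data. If $W$ contains a cell or mask of $C$ at level $j$, then $j\ne j(v)$ for all three variables of $C$. The vector $\sigma$ of their level-$j$ shares is therefore part of the data. For $l\ne l(C)$, the $l$-th mask table is
$$y\mapsto Y_{C,j,l}(y)+Y_{C,j-1,l}(y+\sigma),$$
and the third table follows from the zero sum. This gives the masks and cells in $W$. Two bits of $O_C$ are the values $Y_{C,3,l}(0)$ for $l\ne l(C)$, and the third follows from their sum being 1.

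Each register uses at most $3+4\cdot8=35$ bits. Define $\Phi_W$ by these formulas for every formula, ignoring unused input bits. Each constraint inside $W$ involves a cell off the track $l(C)$, and it holds by construction. $\square$

**Blocks and tuples** Let $c_0$ be a large constant, and let $N$ be a power of two with $c_0\sqrt n\le N<2c_0\sqrt n$. Set
$$\gamma_1=\frac{\gamma_0}{8c_0^2},\qquad\gamma=\frac{\gamma_1}6,\qquad r=\lambda^6,\qquad t=2r\lceil1/\gamma\rceil.$$

A *tuple* $g\in\mathbb F_N^t$ is the list of values of a polynomial of degree below $2r$ at $t$ fixed distinct points. Two different tuples agree in fewer than $2r\le\gamma t$ positions. Any $2r$ entries of a uniform tuple are independent and uniform.

A map $h$ from the registers to $\mathbb F_N$ divides them into $N$ *blocks*. Two constraints *collide* if their left registers share a block and their right registers share a block. Let $W_g$ be the union of the blocks listed in $g$. Call $g$ *good* if $W_g$ is sparse and $|W_g|\le\lambda t\sqrt n$.

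Draw $h$ from a 4-wise independent family of polynomial size. Only $O(n)$ pairs of constraints share a register. The expected number of colliding pairs is therefore at most
$$(45n)^2/N^2+O(n/N)\le\gamma_0n/8,$$
by the choice of $c_0$.

For a fixed tuple, $W_g$ fails to be sparse with probability $O(n(t/N)^3)$. By Markov's inequality, it is too large with probability $O(1/\lambda)$. Applying Markov's inequality again, some $h$ has at most $\gamma_0n/2$ colliding pairs and at most a fraction $\lambda^{-1/2}$ of tuples that are not good. We find such an $h$ by enumeration.

**The sets** Let $G$ be the set of good tuples, so that $|G|\ge N^{2r}/2\ge L^2$. Identify $[S]$ with the strings of $\lceil35\lambda t\sqrt n\rceil$ bits. A *label* of a block is an assignment of its registers. Define
$$o_{g,s}=\big\{(j,\ g_j,\ \text{the label of block }g_j\text{ in }\Phi_{W_g}(s)):j\in[t]\big\},$$
where surplus bits of $s$ are ignored. The construction takes time $2^{\sqrt n\,\mathrm{polylog}\,n}$. Property (a) follows from the bound on agreements between tuples.

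**Proof of (b)** Draw an honest assignment. For each $g$, draw $s_g$ uniformly among the strings that $\Phi_{W_g}$ maps to its restriction to $W_g$. By Lemma 3, $s_g$ is uniform on $[S]$. All the chosen sets use the same label for each block, so their union has at most $tN\le n$ elements.

**Proof of (c)** Say that an ordered pair of labelled blocks $(i,a),(i',a')$ *clashes* if it violates a constraint whose left register is in block $i$ and whose right register is in block $i'$. The left value is read from $a$ and the right value from $a'$.

Let $A,A'$ be any two maps that give a label to each block. Reading left registers from $A$ and right registers from $A'$ defines one assignment, which violates at least $\gamma_0n$ constraints. By the bound on collisions, these constraints occupy at least $\gamma_0n/2$ ordered pairs of blocks. For independent uniform $i,i'$, it follows that
$$\mathbb P\big((i,A(i)),(i',A'(i'))\text{ clashes}\big)\ge\gamma_1.\tag{6}$$

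Fix $\Lambda$ with $|\Lambda|\le L$. Let $\Lambda_i$ contain the labels that occur with block $i$ in $\Lambda$, together with one default label. Then $\sum_i|\Lambda_i|\le L+N\le2L$.

Given blocks $i_1,\dots,i_r,i'_1,\dots,i'_r$, label each position from the list $\Lambda_i$ of its block. Let $V$ be the smallest possible fraction of clashes among the $r^2$ pairs formed by a position of the first half and a position of the second.

**Lemma 4** (Subsampling). *For independent uniform blocks, $\mathbb EV\ge\gamma_1-O(\lambda^{-1/2})$.*

*Proof.* Put $u=\lambda^3$. Consider a sequence of $u$ labelled blocks $(i,a)$ with $a\in\Lambda_i$. Its *right response* gives each block $i'$ the first label of $\Lambda_{i'}$ that minimizes the number of clashes with the sequence. Left responses are defined symmetrically. There are at most $(2L)^u$ responses of each kind, and these two collections do not depend on the sampled blocks.

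Fix the sample and a labelling that attains $V$. Draw $u$ labelled positions of the first half, with replacement. Fix a block $i'$, and use this draw to estimate the clash frequency of each label of $\Lambda_{i'}$ against the whole first half. By Hoeffding's maximal inequality, the expected largest error is at most
$$\varepsilon_1=\sqrt{\log(4L)/(2u)}.$$
Relabelling the second half by the right response to the draw thus raises the clash fraction by at most $2\varepsilon_1$ in expectation. Fix a draw that achieves this bound, and then treat the first half in the same way. We obtain responses $A,A'$ whose clash fraction on the sample is at most $V+4\varepsilon_1$.

Now fix any pair of responses. Its clash fraction is a function of $2r$ independent blocks, with bounded differences $1/r$, and has mean at least $\gamma_1$ by (6). There are at most $(2L)^{2u}$ pairs. The maximal form of McDiarmid's inequality gives
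$$\mathbb EV+4\varepsilon_1\ge\gamma_1-\sqrt{2u\log(2L)/r}.$$
Both error terms are $O(\lambda^{-1/2})$. $\square$

Split each tuple $g$ into $t/(2r)$ runs of $2r$ positions, and let $V_1(g),V_2(g),\dots$ be the values of $V$ on these runs.

For a good $g$, the labels in $o_{g,s}$ have no clashes, by Lemma 3. Suppose that $e$ elements of a run lie outside $\Lambda$. Replacing their labels by the defaults creates at most $er$ clashes, so that run has $V\le e/r$. Hence
$$\min_s|o_{g,s}\setminus\Lambda|\ge r\sum_jV_j(g).$$

The right side is at most $t/2$ for every tuple. By Lemma 4, its average over all tuples is at least $(\gamma_1-o(1))t/2$. Only a fraction $o(1)$ of the tuples are not good, so for large $n$ its average over $G$ is at least $\gamma_1t/3=2\gamma t$. This proves (c), and Proposition 2. $\square$
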